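\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{sub}[thm]{Subroutine}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\VU}{\mathcal{VU}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\overline{\beta}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\smallskip\noindent Step #1:\ }
\newcommand{\finish}[1]{\par\smallskip\noindent\textbf{End #1.}}

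\title{A superlinearly convergent derivative-free algorithm\\
for convex finite-max problems without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare, Planiden and Sagastiz\'abal gave a derivative-free $\VU$-algorithm for
convex finite-max functions. Their convergence theorem has no rate, and it
requires the values of all subfunctions and affinely independent active
gradients. We present a deterministic algorithm that sees only the value of the
maximum. For every convex function with compact level sets that is a maximum of
finitely many $\C^\infty$ functions, it finds and certifies a $\delta$-minimizer
in $o(\log(1/\delta))$ evaluations. The objective values therefore converge
R-superlinearly, with every evaluation counted. No growth condition, error
bound, affine independence, strict complementarity or uniqueness of the
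minimizer is assumed. For subfunctions of finite smoothness $p$, the algorithm
converges R-linearly, with a factor that tends to zero as $p$ grows. We also show
that no deterministic method is superlinear on a whole class of finite
smoothness, and that no particular superlinear rate can be guaranteed on the
$\C^\infty$ class.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x),
\end{equation}
where $f$ is convex and the subfunctions $f_i$ are smooth, though not necessarily
convex. The only access to the problem is an oracle that returns the number
$f(x)$. The values $f_i(x)$, the active indices and $m$ itself are hidden. We ask
how many evaluations are needed to reach accuracy $\delta$ on a fixed problem as
$\delta\searrow0$.

In derivative-free optimization (DFO), convexity alone is known to permit linear
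convergence. Geometric methods going back to Nemirovsky and Yudin \cite{NY} need
$O(\log(1/\delta))$ values, and Protasov \cite{Protasov} obtained the bound
$O(n^2\log(n+1)\log(1/\delta))$. These methods make no use of the smoothness of
the subfunctions.

Faster convergence has mostly been sought through bundle methods. The
$\VU$-algorithm of Mifflin and Sagastiz\'abal \cite{MS} and the bundle Newton
method of Lewis and Wylie \cite{LW} converge superlinearly under nondegeneracy
and second-order conditions. The closest result to ours is due to Gebken and
Ulbrich \cite{GU1,GU2}. Using higher-order derivatives of an active subfunction,
they obtain R-superlinear convergence on finite-max functions that satisfy
$f(x)\geq f(\bar x)+c\|x-\bar x\|^q$ near the minimizer $\bar x$. All of these
results need $f$ to grow at a polynomial rate. Where $f$ is flat to infinite
order, the error of a Taylor model can exceed the decrease that one is trying to
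detect.

Our starting point is the derivative-free $\VU$-algorithm of Hare, Planiden and
Sagastiz\'abal \cite{HPS}. They assume that $f_i\in\C^{2+}$, that a ``grey-box''
reports every $f_i(x)$, that the level sets of $f$ are compact, and that the
active gradients are affinely independent at every point. Their main theorem, the
last of \cite[Section 4]{HPS}, states that if the algorithm does not stop, then
its aggregate subgradients tend to zero along a subsequence, and the cluster
points of that subsequence of iterates are minimizers. The rate of convergence is
left open.

We improve that theorem by means of a different algorithm, which needs neither
the grey-box nor affine independence. It stops with a point whose value is
guaranteed to be within $\delta$ of the minimum. If $N(\delta)$ is the total number
of evaluations, our main result (Theorem \ref{thm:main}) is that
\[
N(\delta)=o\bigl(\log(1/\delta)\bigr)\qquad\text{whenever }f_1,\dots,f_m\in\C^\infty .
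\]
To our knowledge, this is the first superlinear convergence theorem for
\eqref{prob} that places no condition on the behaviour of $f$ near its
minimizers. The algorithm is not told how smooth the problem is. Under the
hypotheses of \cite{HPS} it converges R-linearly, which is the most that those
hypotheses allow, and under quadratic growth it needs $O(\log\log(1/\delta))$
evaluations.

The idea is to split the space according to the shape of a level set. In the
directions where the level set is thin, polynomial models are very accurate, and
$f$ can be minimized with a bounded number of evaluations. In the other
directions models are of no use. There, however, the level sets shrink so slowly
that a few ellipsoid cuts gain many digits in the objective.

Notation and assumptions complete this section. Section \ref{sec:back} recalls
the $\VU$-decomposition and develops its counterpart for level sets. Section
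\ref{sec:approx} builds the approximations, states the algorithm and compares it
with earlier methods. Section \ref{sec:conv} proves the main theorem, Section
\ref{sec:lower} gives lower bounds, and Section \ref{sec:conc} lists some open
questions.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$. We write $\B$ for the closed unit ball and
$\vol$ for Lebesgue measure in the space at hand; $\R^0=\{0\}$ has volume $1$. A
function is $\C^{p+}$ if it has locally Lipschitz derivatives up to order $p$. An
\emph{ellipsoid} is a set $E=c+B\B$ with $B$ invertible, and its \emph{core} is
\[E^-=c+\tfrac1{8n}B\B .\]
Here $n$ is the dimension in \eqref{prob}, even when $E$ lies in a smaller space.

For a convex function $g$ that attains its minimum, let
$S_g(\eps)=\{x:g(x)\leq\min g+\eps\}$. If $\bar x$ minimizes $g$, convexity gives
\begin{equation}\label{eq:homo}
S_g(\lambda\eps)-\bar x\subseteq\lambda\bigl(S_g(\eps)-\bar x\bigr)
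\qquad\text{for all }\lambda\geq1 .
\end{equation}
This also applies to a convex function restricted to a ball. We abbreviate
$S(\eps)=S_f(\eps)$, $f^*=\min f$ and $X^*=S(0)$. The symbols $C_n$, $C_{n,m}$ and so
on denote positive constants that depend only on their subscripts and may change
from line to line.

\subsection{Assumptions}

The first assumption is in force unless stated otherwise. The second is invoked
only where it is needed.

\begin{ass}\label{ass:convex}
The function $f:\R^n\to\R$ is convex and its lower level sets are compact. Given
$x$, the oracle returns $f(x)$.
\end{ass}

\begin{ass}\label{ass:max}
For some integers $m,p\geq1$, we have $f=\max_{i\leq m}f_i$ with each
$f_i:\R^n\to\R$ of class $\C^{p+}$.
\end{ass}

As is usual in oracle complexity, arithmetic is exact and the cost of a method is
its number of oracle calls.

\section{Background and a $\VU$-theory for level sets}\label{sec:back}

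In classical $\VU$-theory \cite{LOS}, the space $\V$ is parallel to the affine hull
of $\partial f(\bar x)$ and $\U=\V^\perp$. Minimizing over $\V$ produces a function
on $\U$, the $\U$-Lagrangian, to which a second method is applied. We keep this
two-level scheme, but choose the subspaces differently.

\subsection{Widths of level sets}

Fix $\bar x\in X^*$. It is used only in the analysis.

\begin{df}
For a compact set $K\ni\bar x$ and $1\leq j\leq n$, define the Kolmogorov width
\[
w_j(K)=\min_{\dim M=j-1}\ \max_{x\in K}\ \dist(x-\bar x,M),
\]
where $M$ ranges over linear subspaces. Put $w_j(\eps)=w_j(S(\eps))$ and
\[
\lb_j=\liminf_{\eps\searrow0}\frac{\log w_j(\eps)}{\log\eps},\qquad
\ub_j=\limsup_{\eps\searrow0}\frac{\log w_j(\eps)}{\log\eps},\qquad \ub_0=0 .
\]
\end{df}

Widths are monotone in $K$, scale linearly under homotheties centred at $\bar x$,
and satisfy $w_1\geq\dots\geq w_n$. By \eqref{eq:homo},
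\begin{equation}\label{eq:wscale}
w_j(\lambda\eps)\leq\lambda w_j(\eps)\qquad\text{for all }\lambda\geq1 .
\end{equation}
Since $S(1)$ has interior points, $0<\eps w_j(1)\leq w_j(\eps)\leq w_j(1)$ for
$0<\eps\leq1$. Hence $0\leq\lb_j\leq\ub_j\leq1$, and both exponents are
nondecreasing in $j$.

For example, let $\omega''(t)=e^{-1/t^2}\sin^2(1/t)$ with $\omega(0)=\omega'(0)=0$.
Then $f(x)=\omega(x_1)+x_2^4+|x_3|$ is a convex maximum of two $\C^\infty$
functions. Its exponents are $0$, $1/4$ and $1$, and it satisfies no polynomial
growth condition.

The next lemma shows that smoothness of the subfunctions keeps a width from
oscillating between very different powers of $\eps$. It uses two standard facts
\cite{BCR,DM}. A set defined by a first-order formula in polynomial inequalities
is semialgebraic. A positive semialgebraic function on $(0,1]$ equals
$(a+o(1))t^b$ as $t\searrow0$, for some $a>0$ and some rational $b$.

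\begin{lem}\label{lem:exp}
Under Assumption \ref{ass:max}, $\ub_j\leq\lb_j+\frac1{p+1}$ for $j=1,\dots,n$.
In particular, $\lb_j=\ub_j$ if every $f_i$ is $\C^\infty$.
\end{lem}

\begin{proof}
Let $F$ be the maximum of the Taylor polynomials of degree $p$ of the $f_i$ at
$\bar x$. There is $L>0$ with $|f(x)-F(x)|\leq L\|x-\bar x\|^{p+1}$ on $\bar x+\B$.
Choose $R\geq1$ with $S(1)\subseteq\bar x+R\B$. For $t\in(0,1]$, put $\eps=t^{p+1}$ and
\[
T(t)=\{x:\|x-\bar x\|\leq t,\ F(x)\leq f^*+(L+1)t^{p+1}\}.
\]
Then
\[
\bar x+\tfrac tR\bigl(S(\eps)-\bar x\bigr)\subseteq S(\eps)\cap(\bar x+t\B)
\subseteq T(t)\subseteq S\bigl((2L+1)\eps\bigr).
\]
With \eqref{eq:wscale}, this gives
\[
\tfrac tR\,w_j(\eps)\leq w_j(T(t))\leq(2L+1)\,w_j(\eps).
\]
Representing subspaces by orthogonal projection matrices, we see that
$t\mapsto w_j(T(t))$ is semialgebraic. It is positive, so it equals $(a+o(1))t^b$
for some $a>0$ and $b$. The right inequality yields $\ub_j\leq b/(p+1)$, and the
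left one yields $\lb_j\geq(b-1)/(p+1)$.
\end{proof}

For a smooth convex function of finite type, exponents of this kind appear in the
normal form of Schulz \cite{Schulz}. Lemma \ref{lem:exp} allows both kinks and
infinite flatness.

\subsection{Roundings and their decompositions}

The algorithm represents a level set by an ellipsoid. Set
$\Gamma=(128n^2+5)(8n+1)$.

\begin{df}
An ellipsoid $E$ is an \emph{$\eps$-rounding} of a convex function $g$ if
\[S_g(\eps)\subseteq E\qquad\text{and}\qquad E^-\subseteq S_g(\Gamma\eps).\]
\end{df}

Let $E\subseteq\R^n$ be an ellipsoid with centre $c$ and semi-axes
$a_1\geq\dots\geq a_n$, and set $a_{n+1}=0$. For $0\leq\nu\leq n$, the
\emph{$\nu$-decomposition} of $E$ is an orthogonal matrix $[U\ V]$ of corresponding
principal directions, split after column $\nu$. Thus the range $\U$ of $U$ is
spanned by the $\nu$ longest axes, the range $\V$ of $V$ is spanned by the others,
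and $\|V^\top(x-c)\|\leq a_{\nu+1}$ for $x\in E$.

\begin{lem}\label{lem:axes}
Let $0<\eps'\leq\eps$, and let $E$ be an $\eps$-rounding of $f$.
\begin{itemize}
\item[(i)] For $j=1,\dots,n$, we have $a_j\leq8n\Gamma w_j(\eps)$.
\item[(ii)] If $1\leq\nu\leq n$ and $a_{\nu+1}\leq w_\nu(\eps')/4$, then
$\vol\bigl(U^\top(S(\eps')-c)\bigr)\geq(w_\nu(\eps')/2)^\nu/\nu!$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $M$ of dimension $j-1$, choose a unit vector $e\perp M$ in the span of
the $j$ longest axes. Both points $c\pm\frac{a_j}{8n}e$ lie in
$E^-\subseteq S(\Gamma\eps)$, and one of them is at distance at least
$\frac{a_j}{8n}$ from $\bar x+M$. Hence
$\frac{a_j}{8n}\leq w_j(\Gamma\eps)\leq\Gamma w_j(\eps)$.

(ii) Let $e\in\R^\nu$ be a unit vector and let $M=U(e^\perp)$. Since
$S(\eps')\subseteq E$, every $x\in S(\eps')$ satisfies
\[\dist(x-\bar x,M)\leq|e^\top U^\top(x-\bar x)|+2a_{\nu+1}.\]
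So the convex set $K=U^\top(S(\eps')-\bar x)$ contains a point $u$ with
$|e^\top u|\geq w_\nu(\eps')/2$. Apply this $\nu$ times, each time with $e$
orthogonal to the points already chosen. These points and $0$ span a simplex in
$K$ of at least the stated volume.
\end{proof}

\section{Approximations from function values}\label{sec:approx}

We now describe the subroutines, each followed by its guarantee. All choices in
them are made by fixed deterministic rules. The \emph{work} of a computation is
its number of oracle calls plus its number of ellipsoid updates.

\subsection{Computing and certifying a rounding}

The first subroutine is a simple variant of the ellipsoid method with inexact
values \cite{NY,AFHKR}. It rests on the shallow-cut lemma \cite[Section 3.3]{GLS}:
there is $\vartheta_n<1$ such that, for $1\leq\nu\leq n$ and any unit vector
$e\in\R^\nu$, the set $\{z\in\B:e^\top z\leq\frac1{2n}\}$ lies in an explicit
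ellipsoid of volume at most $\vartheta_n\vol\B$. (For $\nu=1$ this is immediate.)
Put
\[
r=\tfrac1{4n},\qquad s=\tfrac{r^2}4,\qquad K_0=3+\tfrac2s,
\qquad\text{so that}\qquad\Gamma=(K_0+2)\bigl(1+\tfrac2r\bigr).
\]
For each $\nu$, fix a finite subset $Y_\nu$ of the sphere $\{\|y\|=r\}$ in $\R^\nu$
with $r\sqrt{1-s}\,\B\subseteq\conv Y_\nu$.

\begin{sub}[Rounding]\label{sub:round}\leavevmode
\step{0} Input $\eps>0$, an ellipsoid $E_{\rm in}\subseteq\R^\nu$ and an oracle
$\tilde g$. Set $E=E_{\rm in}$.
\step{1} Write $E=c+B\B$. If $c+By\notin E_{\rm in}$ for some $y\in Y_\nu$, choose a
unit vector $e$ such that $e^\top z\leq e^\top y$ whenever $c+Bz\in E_{\rm in}$, and
go to Step 3.
\step{2} Let $y$ maximize $\tilde g(c+By)$ over $Y_\nu$. If
$\tilde g(c+By)\leq\tilde g(c)+K_0\eps$, output $E$ and stop. Otherwise set $e=y/r$.
\step{3} Replace $E$ by an ellipsoid of volume at most $\vartheta_n\vol E$ that
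contains $\{c+Bz:z\in\B,\ e^\top z\leq2r\}$. Go to Step 1.
\finish{subroutine}
\end{sub}

\begin{lem}\label{lem:round}
Let $g:\R^\nu\to\R$ be convex with compact level sets. Suppose that
$S_g(\eps)\subseteq E_{\rm in}$ and that $|\tilde g-g|\leq\eps$ on $E_{\rm in}$. Then
Subroutine \ref{sub:round} calls $\tilde g$ only at points of $E_{\rm in}$, and it
outputs an $\eps$-rounding $E$ of $g$ with $E^-\subseteq E_{\rm in}$. The number of
calls and updates is at most
\[C_n\Bigl(1+\log\frac{\vol E_{\rm in}}{\vol S_g(\eps)}\Bigr).\]
\end{lem}

\begin{proof}
Step 2 is reached only if $c+B\conv Y_\nu\subseteq E_{\rm in}$. Since
$\frac r2\B\subseteq\conv Y_\nu$, this set contains $E^-$ and all the query points.

We show that the inclusion $S_g(\eps)\subseteq E$ is preserved. This is clear for a
cut from Step 1, because $e^\top y\leq r$. Consider a cut from Step 2, and put
$G(z)=g(c+Bz)$. Then $G\leq G(y)+2\eps$ on $\conv Y_\nu$, and
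$G(y)>G(0)+(K_0-2)\eps$. Let $z\in\B$ satisfy $e^\top z>2r$, so that
$y^\top(z-y)>r^2$. The point $z'=y-s(z-y)$ satisfies
\[\|z'\|^2\leq r^2-2sr^2+4s^2=r^2(1-s),\]
so it lies in $\conv Y_\nu$. As $(1+s)y=z'+sz$, convexity gives
$(1+s)G(y)\leq G(y)+2\eps+sG(z)$. Therefore
\[G(z)\geq G(y)-\tfrac2s\eps>G(0)+\eps\geq\min g+\eps,\]
and no point of $S_g(\eps)$ is cut off. The set $S_g(\eps)$ has positive volume, and
each update multiplies $\vol E$ by at most $\vartheta_n$. This proves termination
and the bound on the calls and updates.

At termination, $G\leq G(0)+(K_0+2)\eps$ on $\frac r2\B$. Let $\bar z\in\B$ minimize
$G$. The origin lies between $-\frac r2\bar z$ and $\bar z$, so
\[\bigl(1+\tfrac r2\bigr)G(0)\leq G(0)+(K_0+2)\eps+\tfrac r2\min g .\]
Hence $G(0)\leq\min g+\frac2r(K_0+2)\eps$, and $G\leq\min g+\Gamma\eps$ on
$\frac r2\B=\frac1{8n}\B$.
\end{proof}

The second subroutine turns any simplex into a rounding of $f$. Its correctness
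depends on convexity alone, which will let us use models without knowing whether
they are accurate. Put $\sigma=(n+1)^{-2}$. For each integer $R\geq1$, fix a finite
subset $Z_R$ of the sphere $\{\|z\|=R\}$ in $\R^n$ that is within distance $\sigma$ of
every point of that sphere.

\begin{sub}[Certification]\label{sub:cert}\leavevmode
\step{0} Input $\eps>0$ and affinely independent points $y_0,\dots,y_n\in\R^n$. Let
$c$ be their centroid, $A=[y_1-y_0\ \cdots\ y_n-y_0]$ and $\hat f=\max_jf(y_j)$.
\step{1} Find the first $R\in\{1,2,\dots\}$ such that $f(c+\frac12Az)>\hat f+\eps$
for all $z\in Z_R$.
\step{2} Output the result of Subroutine \ref{sub:round} with input
$(\eps,\,c+RA\B,\,f)$.
\finish{subroutine}
\end{sub}

\begin{lem}\label{lem:cert}
Subroutine \ref{sub:cert} always terminates and outputs an $\eps$-rounding of $f$.
Its work is at most $C_{n,\kappa}$ if, for some $\kappa\geq1$,
\begin{equation}\label{eq:good}
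y_0,\dots,y_n\in S(\kappa\eps)\qquad\text{and}\qquad\vol S(\eps)\leq\kappa|\det A| .
\end{equation}
\end{lem}

\begin{proof}
The convex set $S'=\{x:f(x)\leq\hat f+\eps\}$ is bounded, so Step 1 terminates. It
contains $S(\eps)$ and the simplex $\conv\{y_0,\dots,y_n\}$. That simplex contains
$c+\sigma A\B$, because the centroid of $\{z\geq0:\sum_jz_j\leq1\}$ is at distance at
least $\frac1{(n+1)\sqrt n}\geq\sigma$ from each facet.

Suppose that $S'\not\subseteq c+RA\B$. By convexity, $c+Az'\in S'$ for some $z'$ with
$\|z'\|=R$. Choose $z\in Z_R$ with $\|z-z'\|\leq\sigma$. Then $c+\frac12Az$ is the
midpoint of $c+Az'$ and $c+A(z-z')$, so it lies in $S'$. This contradicts Step 1.
Thus $S(\eps)\subseteq c+RA\B$, and Lemma \ref{lem:round} applies in Step 2.

Now assume \eqref{eq:good}. Then $S'\subseteq S((\kappa+1)\eps)$, so \eqref{eq:homo}
gives $\vol S'\leq(\kappa+1)^{n+1}|\det A|$. Let $x=y_0+A\xi\in S'$ and $j\geq1$.
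Replacing the vertex $y_j$ by $x$ gives a simplex in $S'$ of volume
$|\xi_j||\det A|/n!$, so $|\xi_j|\leq n!(\kappa+1)^{n+1}$. Hence Step 1 ends with
$R\leq C_{n,\kappa}$. Finally,
$|\det A|\leq n!\vol S(\kappa\eps)\leq n!\,\kappa^n\vol S(\eps)$, so the volume ratio
in Lemma \ref{lem:round} is at most $C_{n,\kappa}$.
\end{proof}

\subsection{Recovering a hidden subfunction}

In this subsection and the next, $h$ is a function on $\R^l$, where
$1\leq l\leq n$. The subroutines receive a radius $\rho\in(0,1]$, a degree $d\geq1$
and an integer $\mu\geq1$, which is a guess for $m$. Their guarantees hold under the
following condition.
\begin{itemize}
\item[(H)] We have $h=\max_{i\leq m}h_i$ with $m\leq\mu$. On $2\rho\B$, each $h_i$ is
$\C^d$ and $L$-Lipschitz. For all $v,\hat v\in2\rho\B$, the Taylor polynomial of
degree $d$ of $h_i$ at $\hat v$ differs from $h_i$ at $v$ by at most
$L\|v-\hat v\|^{d+1}$.
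\end{itemize}

Interpolation of $h$ fails when a kink runs through the sample points. We
therefore place many sample sets along one curve, where the kinks can spoil only
a few of them, and remove the influence of those few by an order statistic. Put
\[
D=(d+1)^l,\qquad J=\mu^2D,\qquad
\gamma(t)=l^{-1/2}\bigl(t,\ t^{d+1},\ t^{(d+1)^2},\ \dots,\ t^{(d+1)^{l-1}}\bigr).
\]
Then $\|\gamma(t)\|\leq1$ on $[0,1]$. Composition with $\gamma$ is Kronecker's
substitution: it sends distinct monomials of degree at most $d$ to nonzero
multiples of distinct powers $t^j$ with $j<D$. So a polynomial of degree at most
$d$ on $\R^l$ that vanishes at $D$ points of the curve is zero. In particular, the
least-squares problems below have unique solutions.

\begin{sub}[Approximate minorant]\label{sub:minor}\leavevmode
\step{0} Input $h$, $\rho$, $d$, $\mu$ and $\hat v\in\rho\B$. Set $\eta=\rho^{d+1}$.
\step{1} Split the uniform grid of $(\mu+1)JD$ points on $[0,1]$ into $(\mu+1)J$
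blocks of $D$ consecutive points.
\step{2} For each block $b$, find the polynomial $P_b$ of degree at most $d$ that
minimizes $\sum_{t\in b}\bigl(P_b(\gamma(t))-h(\hat v+\eta\gamma(t))\bigr)^2$. Set
$Q_b(v)=P_b((v-\hat v)/\eta)$.
\step{3} Output the continuous function $\varphi_{\hat v}$ whose value at $v$ is the
$J$th largest of the numbers $Q_b(v)$, counted with multiplicity.
\finish{subroutine}
\end{sub}

\begin{lem}\label{lem:minor}
There is a constant $C_{l,d,\mu}$ with the following property. If \emph{(H)} holds
and $\zeta=C_{l,d,\mu}L\rho^{d+1}$, then for each $\hat v\in\rho\B$ there is an index
$i=i(\hat v)$ such that
\[
h_i-\zeta\leq\varphi_{\hat v}\leq h+\zeta\ \text{ on }\rho\B
\qquad\text{and}\qquad h_i(\hat v)\geq h(\hat v)-\zeta .
\]
\end{lem}

\begin{proof}
Let $T_i$ be the Taylor polynomial of degree $d$ of $h_i$ at $\hat v$, and let
$q_i(t)=T_i(\hat v+\eta\gamma(t))$. Each $q_i$ has degree less than $D$. So the
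differences $q_i-q_j$ that are not identically zero have fewer than $m^2D\leq J$
roots in total. Call a block \emph{good} if its convex hull contains none of these
roots. The convex hulls are disjoint, so fewer than $J$ blocks are not good.

On a good block $b$, one polynomial $q_i$, with $i=i_b$, equals $\max_jq_j$
throughout. At the sample points $v=\hat v+\eta\gamma(t)$, $t\in b$, we therefore have
\begin{equation}\label{eq:block}
|h(v)-T_i(v)|\leq L\eta^{d+1}\qquad\text{and}\qquad h(v)-h_i(v)\leq2L\eta^{d+1}.
\end{equation}
The least-squares fit is a linear map of the data, and it reproduces polynomials
of degree at most $d$. The finitely many maps involved depend only on $(l,d,\mu)$.
Hence the coefficients of $z\mapsto P_b(z)-T_i(\hat v+\eta z)$ are bounded by
$C_{l,d,\mu}L\eta^{d+1}$. For $v\in\rho\B$ we have $\|v-\hat v\|/\eta\leq2\rho/\eta$, and
$\eta\leq\rho$. Consequently
\[
|Q_b(v)-h_i(v)|\leq C_{l,d,\mu}L\eta^{d+1}(2\rho/\eta)^d+L(2\rho)^{d+1}\leq\zeta
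\]
if the constant in $\zeta$ is large enough. Also, $h-h_i$ is $2L$-Lipschitz, so
\eqref{eq:block} gives $h(\hat v)-h_i(\hat v)\leq4L\eta\leq\zeta$.

At any $v\in\rho\B$, one of the $J$ largest numbers $Q_b(v)$ comes from a good block.
Thus $\varphi_{\hat v}(v)\leq h(v)+\zeta$. There are more than $\mu J\geq mJ$ good
blocks, so at least $J$ of them have the same index $i$. For that index,
$\varphi_{\hat v}\geq h_i-\zeta$ on $\rho\B$.
\end{proof}

\subsection{The $\V$-step}

We next minimize $h$ over $\rho\B$ by a bundle loop, which also finds a large simplex
of nearly optimal points. Such a loop, with Taylor polynomials supplied by the
oracle, appears in \cite[Algorithm 4.1]{GU1}. The argument that each null step
discovers a new subfunction is from \cite[Lemma 4.1(b)]{GU1}; a related pigeonhole
argument is used in \cite{ZS}. Approximating a set by an inscribed simplex of
largest volume is a classical device of convex geometry.

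\begin{sub}[$\V$-step]\label{sub:V}\leavevmode
\step{0} Input $h$, $\rho$, $d$, $\mu$ and $\eps>0$. Set $\mathcal B=\{0\}$.
\step{1} Let $\varphi=\max_{\hat v\in\mathcal B}\varphi_{\hat v}$, calling Subroutine
\ref{sub:minor} for the newest element of $\mathcal B$.
\step{2} Let $\bar v$ minimize $\varphi$ on $\rho\B$, and let
$Z=\{v\in\rho\B:\varphi(v)\leq\varphi(\bar v)+2\eps\}$. Choose $v_0,\dots,v_l\in Z$ to
maximize $|\det W|$, where $W=[v_1-v_0\ \cdots\ v_l-v_0]$.
\step{3} If $h\leq\varphi+\eps/2$ at each of $\bar v,v_0,\dots,v_l$, output these points
and $h(\bar v)$, and stop.
\step{4} If $|\mathcal B|=\mu$, report failure. Otherwise add to $\mathcal B$ a point
that violates the test in Step 3, and go to Step 1.
\finish{subroutine}
\end{sub}

The set $Z$ is compact and has interior points. Hence the maximum in Step 2 is
attained and positive, whether or not (H) holds.

\begin{lem}\label{lem:V}
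Subroutine \ref{sub:V} uses at most $C_{n,\mu}d^{2n}$ values of $h$. Suppose that
\emph{(H)} holds and that $\zeta\leq\eps/4$, and let $h^*=\min_{\rho\B}h$. Then the
subroutine does not fail, and
\[
h(\bar v)\leq h^*+\eps,\qquad\max_jh(v_j)\leq h^*+3\eps,\qquad
\vol\{v\in\rho\B:h(v)\leq h^*+\eps\}\leq2^l|\det W| .
\]
\end{lem}

\begin{proof}
There are at most $\mu$ passes, and each uses at most $(\mu+1)\mu^2D^2+l+2$ values.

Suppose that $v\in\rho\B$ has $i(v)=i(\hat v)$ for some $\hat v\in\mathcal B$. Lemma
\ref{lem:minor} gives
\[\varphi(v)\geq h_{i(v)}(v)-\zeta\geq h(v)-2\zeta\geq h(v)-\eps/2 .\]
So the index of a violating point differs from the indices of all points of
$\mathcal B$. The elements of $\mathcal B$ thus have distinct indices, and no
violation can occur once $|\mathcal B|=m$. As $m\leq\mu$, there is no failure.

Since $\varphi\leq h+\eps/4$ on $\rho\B$, we have $\varphi(\bar v)\leq h^*+\eps/4$. The
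test in Step 3 then gives $h(\bar v)\leq h^*+3\eps/4$ and $h(v_j)\leq h^*+11\eps/4$.
It also gives $h^*\leq\varphi(\bar v)+\eps/2$. So if $v\in\rho\B$ and
$h(v)\leq h^*+\eps$, then $\varphi(v)\leq\varphi(\bar v)+7\eps/4$, and $v\in Z$.
Finally, Cramer's rule and the maximality of $|\det W|$ show that
$Z\subseteq v_0+W[-1,1]^l$.
\end{proof}

\subsection{The algorithm}

A \emph{trial} attempts to pass from one rounding to the next, using guesses for
the dimension of $\U$, the degree of the models and the number of subfunctions.

\begin{sub}[Trial $(\nu,d,\mu)$, with $0\leq\nu<n$ and $d,\mu\geq1$]\label{sub:trial}
\leavevmode
\step{0} \emph{Decomposition.} Input an ellipsoid $E\subseteq\R^n$ with centre $c$,
and $\eps'>0$. Let $[U\ V]$ be the $\nu$-decomposition of $E$. Set
\[
l=n-\nu,\qquad\rho=a_{\nu+1},\qquad E_{\U}=\diag(a_1,\dots,a_\nu)\B,\qquad
h_u(v)=f(c+Uu+Vv).
\]
The \emph{$\V$-step at $u$} is Subroutine \ref{sub:V} with input
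$(h_u,\rho,d,\mu,\eps')$, and $\bar v(u)$ denotes its output $\bar v$. The trial fails
if $\rho>1$ or if any $\V$-step fails.
\step{1} \emph{$\U$-step.} Call Subroutine \ref{sub:round} with input
$(\eps',E_{\U},\tilde g)$, where $\tilde g(u)=h_u(\bar v(u))$. Let $E'=u_0+B'\B$ be
its output. If $\nu=0$, skip this call and set $u_0=0$ and $E'=\R^0$.
\step{2} \emph{Simplex.} Take $v_0,\dots,v_l$ from the $\V$-step at $u_0$, and set
$y_j=c+Uu_0+Vv_j$ for $0\leq j\leq l$. For $1\leq j\leq\nu$, with $e_j$ the $j$th
coordinate vector, set
\[u_j=u_0+\tfrac1{8n}B'e_j,\qquad y_{l+j}=c+Uu_j+V\bar v(u_j).\]
\step{3} \emph{Certification.} Output the result of Subroutine \ref{sub:cert} with
input $(\eps',y_0,\dots,y_n)$.
\finish{subroutine}
\end{sub}

With $A=[y_1-y_0\ \cdots\ y_n-y_0]$, the matrix $[V\ U]^\top A$ is block triangular.
Hence
\begin{equation}\label{eq:det}
|\det A|=(8n)^{-\nu}\,|\det B'|\,|\det W|>0,
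\end{equation}
where $W$ belongs to the $\V$-step at $u_0$, and $\det B'=1$ if $\nu=0$. So Step 3
always receives a valid input.

A trial with wrong guesses may fail or run forever. We therefore share the work
among all guesses, in the manner of Levin's universal search \cite{Levin}.

\medskip\noindent\textbf{Level-set $\VU$-algorithm}
\step{0} \emph{Initialization.} Choose $\delta\geq0$ and any $n+1$ affinely
independent points. Set $k=0$ and $\eps_0=1/2$. Apply Subroutine \ref{sub:cert} to
$\eps_0$ and these points, and call its output $E_0$.
\step{1} \emph{Stopping test.} Let $x_k$ be the centre of $E_k$. If
$\Gamma\eps_k\leq\delta$, output $x_k$ and stop. Otherwise set
$\eps_{k+1}=\eps_k^{4/3}$.
\step{2} \emph{Search.} For $T=1,2,4,\dots$, run the following computations from
the start, abandoning each one before it exceeds its allowance:
\begin{itemize}
\item[(a)] Subroutine \ref{sub:round} with input $(\eps_{k+1},E_k,f)$, with work
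allowance $T$;
\item[(b)] each trial $(\nu,d,\mu)$ with $d^2\mu^2\leq T$ and input
$(E_k,\eps_{k+1})$, with work allowance $T/(d^2\mu^2)$.
\end{itemize}
As soon as one of them delivers its output, call that output $E_{k+1}$ and end the
search.
\step{3} \emph{Loop.} Increase $k$ by one and go to Step 1.
\finish{algorithm}

\subsection{Theoretical comparison with earlier methods}

The algorithm of \cite{HPS} finds $\V$ from simplex gradients of the active
subfunctions and takes a Newton step in $\U$. This is why it needs the grey-box
and affine independence. Here the decomposition is read from a level set. Our
$\V$ can include smooth directions of finite-order growth as well as the kinks,
and no curvature is needed along $\U$.

The models of Gebken and Ulbrich \cite{GU1} live on a full-dimensional ball around
the minimizer, and their growth condition is what lets that ball shrink
superlinearly. Without growth, such shrinkage is impossible in general (Theorem
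\ref{thm:lower}). We use models only on slices parallel to $\V$, and Subroutine
\ref{sub:minor} replaces their higher-order oracle. Their results, unlike ours,
cover nonconvex functions.

For convex functions with unknown smooth pieces, Zhang and Sra \cite{ZS} and Lin
and Zhang \cite{LZ} prove linear convergence from subgradients under quadratic
growth. For grey-box minimax problems with convex subfunctions, Davar and
Grapiglia \cite{DG} prove a bound of $O(n/\delta)$ evaluations. For general convex
functions, Kerger \cite{Kerger} shows that Protasov's dependence on $n$ is nearly
optimal. These results are nonasymptotic, and their dependence on $n$ is much
better than ours. Our gain is in the dependence on $\delta$.

Our algorithm is a theoretical one. Its constants are at least exponential in $n$,
it interpolates on very small sets, and Step 2 of Subroutine \ref{sub:V} solves
nonconvex semialgebraic problems globally. The last task needs no evaluations and
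can be done by quantifier elimination \cite{BCR}.

\section{Convergence}\label{sec:conv}

Let $N_k$ be the number of evaluations made in Step 2 of iteration $k$. For
$0<\eps\leq1$, put
\[
\Lambda_0(\eps)=1,\qquad
\Lambda_\nu(\eps)=1+\log\frac{w_1(1)}{w_\nu(\eps)}\quad(1\leq\nu\leq n).
\]
We begin with what follows from convexity alone.

\begin{lem}\label{lem:safe}
Every iteration is finite, and $E_k$ is an $\eps_k$-rounding of $f$ for every $k$.
Moreover,
\begin{equation}\label{eq:fallback}
N_k\leq C_n\Lambda_n(\eps_{k+1}).
\end{equation}
If trial $(\nu,d,\mu)$, run to completion on $(E_k,\eps_{k+1})$, delivers an output
with work $T_0$, then $N_k\leq C_nd^2\mu^2T_0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:cert}, $E_0$ is an $\eps_0$-rounding. Suppose that $E_k$ is an
$\eps_k$-rounding. Then $S(\eps_{k+1})\subseteq E_k$, so computation (a), run to
completion, outputs an $\eps_{k+1}$-rounding by Lemma \ref{lem:round}. The output of
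any trial is an $\eps_{k+1}$-rounding by Lemma \ref{lem:cert}. Lemma \ref{lem:axes},
with $\nu=n$, gives
\[
\vol E_k\leq C_nw_1(1)^n\qquad\text{and}\qquad
\vol S(\eps_{k+1})\geq(w_n(\eps_{k+1})/2)^n/n!\,.
\]
So the work of (a) is at most $C_n\Lambda_n(\eps_{k+1})$.

Since $\sum_{d,\mu\geq1}(d\mu)^{-2}<3$, the round with parameter $T$ uses work at most
$(1+3n)T$. All rounds up to and including it use at most $2(1+3n)T$. The search
ends no later than the first round in which $T$ is at least the work of (a), or at
least $d^2\mu^2T_0$. Both bounds follow.
\end{proof}

The next lemma is the central estimate. When there is a gap after the $\nu$th
exponent, only the first $\nu$ widths contribute to the cost of an iteration.

\begin{lem}\label{lem:trial}
Let Assumption \ref{ass:max} hold. Suppose that $0\leq\nu<n$ and $1\leq d\leq p$
satisfy
\begin{equation}\label{eq:gap}
(d+1)\lb_{\nu+1}>\tfrac43\qquad\text{and}\qquad\lb_{\nu+1}>\tfrac43\ub_\nu .
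\end{equation}
Then, for all sufficiently large $k$,
\[N_k\leq C_{n,m}\,d^{2n+2}\Lambda_\nu(\eps_{k+1}).\]
\end{lem}

\begin{proof}
Write $\eps=\eps_k$ and $\eps'=\eps^{4/3}$. By Lemma \ref{lem:safe}, it suffices to show
that trial $(\nu,d,m)$ delivers an output with work at most
$C_{n,m}d^{2n}\Lambda_\nu(\eps')$.

\emph{The $\V$-steps.} The centre $c$ of $E_k$ lies in $S(\Gamma)$, and
$a_1\leq8n\Gamma w_1(1)$ by Lemma \ref{lem:axes}(i). So all points $c+Uu+Vv$ with
$u\in E_{\U}$ and $\|v\|\leq2$ lie in a ball that does not depend on $k$. Since
$d\leq p$, there is one constant $L$ such that $h_u$ satisfies (H) for all $u\in E_{\U}$
and all $k$ for which $\rho\leq1$. Lemma \ref{lem:axes}(i) also gives
\begin{equation}\label{eq:rho}
\rho\leq8n\Gamma w_{\nu+1}(\eps)\leq\eps^{\lb_{\nu+1}-o(1)}\qquad(k\to\infty).
\end{equation}
By the first inequality in \eqref{eq:gap}, $\rho^{d+1}/\eps'\to0$. Hence $\rho\leq1$ and
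$\zeta\leq\eps'/4$ for large $k$, and Lemma \ref{lem:V} applies to the $\V$-step at
every $u\in E_{\U}$.

\emph{The $\U$-step.} The function $g(u)=\min_{v\in\rho\B}h_u(v)$ is finite and convex,
and its level sets are compact. Because $S(\eps')\subseteq E_k$, we have
\[\min g=f^*\qquad\text{and}\qquad S_g(\eps')=U^\top(S(\eps')-c)\subseteq E_{\U}.\]
Lemma \ref{lem:V} gives $|\tilde g-g|\leq\eps'$ on $E_{\U}$. Suppose that $\nu\geq1$. By
Lemma \ref{lem:round}, $E'$ is an $\eps'$-rounding of $g$ and $(E')^-\subseteq E_{\U}$.
We have $w_\nu(\eps')\geq\eps^{\frac43\ub_\nu+o(1)}$. So \eqref{eq:rho} and the second
inequality in \eqref{eq:gap} give $\rho\leq w_\nu(\eps')/4$ for large $k$. Lemma
\ref{lem:axes} then yields
\[
\frac{\vol E_{\U}}{\vol S_g(\eps')}\leq C_n\Bigl(\frac{w_1(1)}{w_\nu(\eps')}\Bigr)^\nu .
\]
Thus Step 1 of the trial needs at most $C_n\Lambda_\nu(\eps')$ updates and $\V$-steps.
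For every $\nu\geq0$, Step 2 needs $\nu+1$ further $\V$-steps. These two steps together
use work at most $C_{n,m}d^{2n}\Lambda_\nu(\eps')$.

\emph{The certification.} We verify \eqref{eq:good} at level $\eps'$, with $\kappa$
depending only on $n$. The points $u_0,\dots,u_\nu$ lie in $(E')^-$, where
$g\leq f^*+\Gamma\eps'$; if $\nu=0$, then simply $g(u_0)=f^*$. By Lemma \ref{lem:V},
every $y_j$ lies in $S((\Gamma+3)\eps')$.

For $u\in E'$, consider the slice $\Sigma(u)=\{v:c+Uu+Vv\in S(\eps')\}\subseteq\rho\B$.
The point $u'=u_0-\frac1{8n}(u-u_0)$ lies in $(E')^-$, so some $v'\in\rho\B$ has
$h_{u'}(v')\leq f^*+\Gamma\eps'$. With $\lambda=1/(8n+1)$ we have
$u_0=\lambda u+(1-\lambda)u'$. Convexity of $f$ and the inequality $f^*\leq g(u_0)$ give
\[
\lambda\Sigma(u)+(1-\lambda)v'\subseteq
\{v\in\rho\B:h_{u_0}(v)\leq g(u_0)+\Gamma\eps'\}.
\]
By \eqref{eq:homo} and Lemma \ref{lem:V}, the right side has volume at most
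$(2\Gamma)^l|\det W|$. Hence $\vol\Sigma(u)\leq C_n|\det W|$. The slices over points
outside $E'$ are empty, so Fubini's theorem and \eqref{eq:det} give
\[\vol S(\eps')\leq C_n|\det B'|\,|\det W|\leq C_n|\det A| .\]
By Lemma \ref{lem:cert}, Step 3 of the trial uses work at most $C_n$.
\end{proof}

We can now state the main theorem. For $\delta>0$, let $N(\delta)$ be the total number
of evaluations of $f$ made by the algorithm, and put
\[\varkappa(f)=\limsup_{\delta\searrow0}\frac{N(\delta)}{\log(1/\delta)} .\]
For $\delta=0$, let $x^{(N)}$ be the latest iterate available after $N$ evaluations.

\begin{thm}\label{thm:main}
Let $f$ satisfy Assumption \ref{ass:convex}. If $\delta>0$, the level-set
$\VU$-algorithm stops at a point $x$ with $f(x)-f^*\leq\delta$. If $\delta=0$, its iterates
are bounded, all their cluster points minimize $f$, and
\begin{equation}\label{eq:Rfactor}
\limsup_{N\to\infty}\bigl(f(x^{(N)})-f^*\bigr)^{1/N}\leq e^{-1/\varkappa(f)},
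\end{equation}
where $e^{-1/0}=0$. Furthermore, the following hold.
\begin{itemize}
\item[(i)] In all cases, $\varkappa(f)\leq C_n$.
\item[(ii)] If $f$ is a maximum of finitely many $\C^\infty$ functions, then
$\varkappa(f)=0$. That is, $N(\delta)=o(\log(1/\delta))$, and $f(x^{(N)})\to f^*$
R-superlinearly.
\item[(iii)] Under Assumption \ref{ass:max},
$\varkappa(f)\leq C_{n,m}\,p^{-1/(2n+3)^{n-1}}$.
\item[(iv)] Let Assumption \ref{ass:max} hold, and suppose that
$f(x)-f^*\geq a\dist(x,X^*)^q$ near $X^*$, where $a>0$ and $1\leq q<\frac34(p+1)$. Then
$N(\delta)=O(\log\log(1/\delta))$. This includes the case $p=q=2$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:safe}, $x_k\in E_k^-\subseteq S(\Gamma\eps_k)$. Since $\eps_k\searrow0$,
this proves the claims about stopping, boundedness and cluster points. The
tolerance $\delta$ affects only the stopping test, so $f(x^{(N)})-f^*\leq\delta$ whenever
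$N\geq N(\delta)$. For any $\lambda>\varkappa(f)$ we have $N(e^{-N/\lambda})\leq N$ when $N$
is large. This gives \eqref{eq:Rfactor}.

Put $t_k=\log(1/\eps_k)=(4/3)^k\log2$. If the algorithm stops at $x_k$ with $k\geq1$,
then $t_{k-1}<\log(\Gamma/\delta)$. Hence $k=O(\log\log(1/\delta))$ and
$\sum_{j<k}t_j\leq4\log(\Gamma/\delta)$. The cost of Step 0 does not depend on $\delta$, so
\[\varkappa(f)\leq4\limsup_{k\to\infty}N_k/t_k .\]
The definition of $\ub_\nu$ gives
$\limsup_k\Lambda_\nu(\eps_{k+1})/t_k\leq\frac43\ub_\nu$. From \eqref{eq:fallback} and
Lemma \ref{lem:trial}, respectively, we obtain
\begin{align}
\varkappa(f)&\leq C_n\ub_n,\label{eq:k1}\\
\varkappa(f)&\leq C_{n,m}\,d^{2n+2}\,\ub_\nu
\quad\text{under the hypotheses of Lemma \ref{lem:trial}.}\label{eq:k2}
\end{align}

(i) This follows from \eqref{eq:k1}, since $\ub_n\leq1$.

(ii) By Lemma \ref{lem:exp}, $\lb_j=\ub_j$ for $j=1,\dots,n$. If $\ub_n=0$, apply
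\eqref{eq:k1}. Otherwise there is $\nu\in\{0,\dots,n-1\}$ with $\ub_\nu=0<\lb_{\nu+1}$.
Then \eqref{eq:gap} holds for a large enough $d$, and Assumption \ref{ass:max} holds
with $p=d$. So \eqref{eq:k2} gives $\varkappa(f)=0$.

(iii) Define $\theta_1=2/p$ and $\theta_{j+1}=\theta_j^{1/(2n+3)}$. It suffices to show that
$\varkappa(f)\leq C_{n,m}\theta_n$. By (i), we may assume that $\theta_n\leq1/2$, so that
$\theta_1\leq\dots\leq\theta_n$. Since $\frac1{p+1}\leq\theta_1$, Lemma \ref{lem:exp} shows that
\[\lb_j\leq\theta_j\quad\Longrightarrow\quad\ub_j\leq2\theta_j .\]
If $\lb_n\leq\theta_n$, then \eqref{eq:k1} finishes the proof. Otherwise let $\nu+1$ be the
least $j$ with $\lb_j>\theta_j$. Put $\theta=\theta_{\nu+1}$ and $d=\lfloor2/\theta\rfloor$. Then
$1\leq d\leq p$ and $(d+1)\lb_{\nu+1}>2$. Also $\ub_\nu\leq2\theta^{2n+3}$, both for $\nu=0$
and for $\nu\geq1$. As $\theta\leq1/2$, this gives $\frac43\ub_\nu\leq\theta<\lb_{\nu+1}$. Thus
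\eqref{eq:gap} holds, and \eqref{eq:k2} yields
\[\varkappa(f)\leq C_{n,m}\,\theta^{-(2n+2)}\theta^{2n+3}\leq C_{n,m}\theta_n .\]

(iv) Let $\nu=\dim X^*$. If $\nu\geq1$, then $w_\nu(\eps)\geq w_\nu(X^*)>0$. So in every case
$\Lambda_\nu$ is bounded and $\ub_\nu=0$. If $\nu=n$, the sequence $N_k$ is bounded by
\eqref{eq:fallback}. If $\nu<n$, take $M$ to be the span of $X^*-\bar x$. For small $\eps$,
the set $S(\eps)$ lies in the region where the growth condition holds, so
$w_{\nu+1}(\eps)\leq(\eps/a)^{1/q}$. Hence $\lb_{\nu+1}\geq1/q$, and \eqref{eq:gap} holds with
$d=p$. By Lemma \ref{lem:trial}, $N_k$ is again bounded. The claim follows because there
are $O(\log\log(1/\delta))$ iterations.
\end{proof}

\begin{rem}
Parts (ii) and (iii) are the main contribution. A bound like (i), with a better
constant, is known \cite{Protasov}, and (iv) is a derivative-free counterpart, for
convex functions, of the rates in \cite{GU1}. We include (i) and (iv) to show that
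one algorithm covers all these cases.
\end{rem}

\begin{rem}
The theorem also controls the stationarity measure behind \cite{HPS}. Let $x_k^+$
minimize $f+\frac\lambda2\|\cdot-x_k\|^2$, where $\lambda>0$. Then
$s_k=\lambda(x_k-x_k^+)\in\partial f(x_k^+)$ and
$\|s_k\|^2\leq2\lambda(f(x_k)-f^*)\leq2\lambda\Gamma\eps_k$. So the whole sequence $s_k$ tends to
zero, and in case (ii) it does so R-superlinearly in the number of evaluations.
\end{rem}

If no stopping test is wanted, compactness of the level sets can be dropped too.

\begin{cor}\label{cor:unbounded}
There is a deterministic method, using only values of $f$, with the following
property. Let $f$ be any convex maximum of finitely many $\C^\infty$ functions that
attains its minimum. Then the least value among the first $N$ evaluations converges
R-superlinearly to $f^*$.
\end{cor}

\begin{proof}
For $R=1,2,\dots$, the function $f^R(x)=\max\{f(x),\,f(0)+\|x\|^2-R\}$ is a convex
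maximum of finitely many $\C^\infty$ functions, and it has compact level sets. After
evaluating $f(0)$, run one copy of the algorithm with $\delta=0$ on each $f^R$. Give copy
$R$ the oracle calls whose numbers are congruent to $2^{R-1}$ modulo $2^R$. Fix
$R\geq f(0)+\|\bar x\|^2-f^*$, where $\bar x$ minimizes $f$. Then $\min f^R=f^*$ and
$f\leq f^R$. This copy receives a fixed positive fraction of the calls, and each of
its iterates is evaluated in Step 2 of Subroutine \ref{sub:round}. Now apply Theorem
\ref{thm:main}(ii).
\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that Theorem \ref{thm:main}(ii) fails for every finite order of smoothness,
and that its conclusion cannot be made quantitative. A \emph{local method} is a
deterministic rule that produces points $z_1,z_2,\dots$, where $z_{N+1}$ depends only on
the germs of $f$ at $z_1,\dots,z_N$. It may therefore use derivatives of all orders. If a
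method reports a point after each query, those points can be inserted into the
sequence at the price of a factor $2$ in $N$.

The functions below have $m=1$. So the grey-box gives no extra information, and for
$p\geq2$ they satisfy all the assumptions of \cite{HPS}. The construction is a smooth
version of the classical resisting oracle \cite{NY}.

\begin{thm}\label{thm:lower}
There is an absolute constant $\lambda_0\in(0,\frac14]$ such that the following hold for
every $n$ and every local method.
\begin{itemize}
\item[(i)] For each $p\geq1$, there is a convex $f\in\C^{p+}$ with compact level sets such
that $f(z_N)-f^*\geq\frac12(\lambda_08^{-p-1})^N$ for all $N\geq1$.
\item[(ii)] For each positive sequence $(\tau_N)_{N\geq0}$ with $\tau_N^{1/N}\to0$, there is a
convex $f\in\C^\infty$ with compact level sets such that $f(z_N)-f^*\geq\tau_N$ for all
$N\geq1$.
\end{itemize}
In both cases, $\dist(z_N,X^*)\geq\frac34\,8^{-N}$ for all $N\geq1$.
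\end{thm}

\begin{proof}
Convolve $\max\{\cdot,\frac18\}$ with an even $\C^\infty$ probability density supported in
$[-\frac1{16},\frac1{16}]$, and evaluate the result at $t^2$. This gives a convex $\C^\infty$
function $\chi(t)$ that equals $\frac18$ for $|t|\leq\frac14$ and $t^2$ for $|t|\geq\frac12$. Let
$\xi\in\C^\infty$ equal $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-\frac34,\frac34]$. For
$\iota=\pm1$, put
\[\psi_{\lambda,\iota}(t)=\chi(t)+\lambda\,\xi(t)(8t-\iota)^2 .\]
Since $\chi''=2$ wherever $\xi\neq1$, there is $\lambda_0\in(0,\frac14]$ such that
$\psi_{\lambda,\iota}$ is convex for $0<\lambda\leq\lambda_0$. The difference
$\psi_{\lambda,\iota}(t)-t^2$ vanishes for $|t|\geq\frac34$, and each of its derivatives is
bounded uniformly in such $\lambda$.

Let $b_0,b_1,\dots$ be positive with $b_{k+1}\leq\lambda_0b_k$. We construct numbers $c_k,e_k$
and convex $\C^\infty$ functions $\phi_k$ on $\R$ such that, with $\ell_k(t)=8^k(t-c_k)$,
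\[\phi_k=e_k+b_k\ell_k^2\qquad\text{on }I_k=\{t:|\ell_k(t)|<1\}.\]
Start from $c_0=e_0=0$ and $\phi_0(t)=b_0t^2$. Given $\phi_k$ and the answers at
$z_1,\dots,z_k$, the method determines $z_{k+1}$. The two choices
$c_{k+1}=c_k+\iota8^{-k-1}$ give disjoint intervals $I_{k+1}\subseteq\{|\ell_k|<\frac14\}$. Choose
$\iota$ so that $I_{k+1}$ misses the first coordinate of $z_{k+1}$, and set
\[
\phi_{k+1}=\phi_k+b_k\bigl(\psi_{\lambda,\iota}\circ\ell_k-\ell_k^2\bigr),\qquad
\lambda=b_{k+1}/b_k .
\]
This function has a nonnegative second derivative. Since $\ell_{k+1}=8\ell_k-\iota$, it has
the required form on $I_{k+1}$, with $e_{k+1}=e_k+b_k/8$. Answer the query $z_{k+1}$ with
the germ of $\phi_{k+1}(x_1)+\sum_{j\geq2}x_j^2$.

The $j$th derivative of $\phi_{k+1}-\phi_k$ is bounded by $C_j8^{jk}b_k$. So the $\phi_k$
converge uniformly to a convex function $\phi$, which is $\C^j$ whenever
$\sum_k8^{jk}b_k<\infty$. Moreover, $\phi=\phi_k$ on the open set $\{|\ell_k|>\frac34\}$, which
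contains $\R\setminus I_k$. Hence $f(x)=\phi(x_1)+\sum_{j\geq2}x_j^2$ has compact level sets and
is consistent with all the answers.

For $t\notin I_k$, convexity gives $\phi(t)=\phi_k(t)\geq e_k+b_k$. Since $c_k\notin I_{k+1}$,
\[\min\phi\leq\phi(c_k)=\phi_{k+1}(c_k)\leq e_k+b_k\bigl(\tfrac18+\lambda_0\bigr)\leq e_k+\tfrac12b_k .\]
Thus $f(z_N)-f^*\geq b_N/2$. The same inequalities show that the minimizers of $\phi$ lie in
every $I_k$. In particular they lie in $I_{N+1}\subseteq\{|\ell_N|<\frac14\}$, which gives the
bound on the distance.

For (i), take $b_k=(\lambda_08^{-p-1})^k$. Then $f\in\C^{p+1}\subseteq\C^{p+}$. For (ii), take
$b_k=2\sup_{j\geq k}\tau_j\lambda_0^{k-j}$. For each $\eta\in(0,\lambda_0)$ we have
$\tau_j=O(\eta^j)$, so $b_k$ is finite and $b_k=O(\eta^k)$. Also $b_{k+1}\leq\lambda_0b_k$ and
$b_k\geq2\tau_k$. Hence $f\in\C^\infty$ and $f(z_N)-f^*\geq\tau_N$.
\end{proof}

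By part (i), no deterministic method is superlinear on the whole class considered in
\cite{HPS}. The same part shows that the worst-case value of $\varkappa(f)$ over $\C^{p+}$
problems is at least of order $1/p$, which matches Theorem \ref{thm:main}(iii) when
$n=1$. The last assertion shows that, without growth, superlinear convergence can be
asked of the objective values but not of the distances to $X^*$.

\section{Conclusion}\label{sec:conc}

A convex maximum of finitely many $\C^\infty$ functions can be minimized superlinearly
from its values alone, provided only that it attains its minimum. When the level sets
are compact, the accuracy can be certified at the same rate. Under the hypotheses of
\cite{HPS}, the same algorithm replaces subsequential convergence by linear convergence
of the objective values, and it needs neither the grey-box nor affine independence.

Several questions remain. For $n\geq2$, the best dependence of $\varkappa(f)$ on $p$ lies
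between the bounds of Theorems \ref{thm:main}(iii) and \ref{thm:lower}(i), and we do not
know where. Subroutine \ref{sub:minor} relies on there being finitely many subfunctions,
so it does not cover maximum-eigenvalue functions. Finally, we have made no numerical
tests, and a practical version would need cheaper subproblems and constants that are
polynomial in $n$.

\end{document}
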